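# A Four-Point Dichotomy for Shortest Disjoint A-paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the edges of a graph carry letters from a finite alphabet, and that each path is charged a cost depending on the word read along it. We determine the complexity of finding $k$ vertex-disjoint $A$-paths of minimum total cost, with $k$ part of the input, for every polynomial-time computable cost function that is invariant under reversal and takes values in $\mathbb Z\cup\{\infty\}$. The problem is solvable in polynomial time if the function is bounded below and satisfies a four-point condition, and it is NP-hard otherwise. The algorithm rests on a min-max theorem that expresses the optimum by ordinary weighted perfect matchings. It needs only an evaluation oracle and no linear representation. As one special case, shortest disjoint non-zero $A$-paths with nonnegative integer lengths can be found in polynomial time over any group whose operations are given by an oracle. This answers a question of Yamaguchi (2015).

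## 1 Introduction

### 1.1 Packing A-paths with Costs

Let $\Sigma$ be an alphabet with an involution $x\mapsto\bar x$, which may have fixed points. The *reversal* of a word $w=x_1\cdots x_r$ is $\bar w=\bar x_r\cdots\bar x_1$, and $\Sigma^+$ is the set of nonempty words. A *cost function* is a map $c\colon\Sigma^+\to\mathbb Z\cup\{\infty\}$ with $c(\bar w)=c(w)$.

A *$\Sigma$-labeled graph* is a loopless directed multigraph $G=(V,E)$ with a letter $\psi(e)$ on each edge. A path may traverse $e$ forward, reading $\psi(e)$, or backward, reading $\overline{\psi(e)}$. We write $\psi(P)$ for the word read along a path $P$. Given a set $A\subseteq V$ of *terminals*, the other vertices are called *inner*. An *$A$-path* is a simple path joining two distinct terminals through inner vertices only. Every cost function $c$ defines the following problem.

**Problem 1** (Shortest Disjoint $A$-paths with Cost $c$).

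**Input** A $\Sigma$-labeled graph $G=(V,E)$, terminals $A\subseteq V$, lengths $\ell\in\mathbb Z_{\ge0}^E$, and an integer $k\geq 1$.

**Find** A family $\mathcal P$ of $k$ vertex-disjoint $A$-paths minimizing $\sum_{P\in\mathcal P}c(\psi(P))+\ell(E(\mathcal P))$, or report that no such family has finite cost.

Suppose that the letters are elements of a group, and that $c(w)$ is $\infty$ when the product of $w$ is the identity and $0$ otherwise. The paths of finite cost are then the *non-zero $A$-paths* of Chudnovsky et al. [3], which include Mader's $\mathcal S$-paths [14]. Their unweighted packing problem is solvable in polynomial time [2]. Pap [16] extended this to *non-returning* paths, where a subgroup replaces the identity.

Yamaguchi [18] reduced the weighted problem for non-zero $A$-paths to weighted matroid matching. For groups with a suitable representation in $\mathrm{PGL}(2,\mathbb F)$, he reduced it to weighted linear matroid parity, for which Iwata and Kobayashi [9] gave an algorithm. He left the general group open. Y. Iwata and Yamaguchi [10] settled the case $k=1$.

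Each of these results enlarges a list of tractable cases. In this paper, we determine where that list ends, allowing costs that need not be additive or come from a group.

### 1.2 Four-Point Condition

For $u,v\in\Sigma^+$, put $\langle u,v\rangle:=c(u\bar v)$. This is the cost of joining two paths that read $u$ and $v$ on their way to a common vertex. We have $\langle u,v\rangle=\langle v,u\rangle$ and $\langle uz,v\rangle=\langle u,v\bar z\rangle$. We say that $c$ satisfies the *four-point condition* if

$$\langle u_1,u_2\rangle+\langle u_3,u_4\rangle\ \ge\ \min\{\langle u_1,u_3\rangle+\langle u_2,u_4\rangle,\ \langle u_1,u_4\rangle+\langle u_2,u_3\rangle\}\tag{1}$$

for all $u_1,\dots,u_4\in\Sigma^+$, not necessarily distinct. Equivalently, the smallest of the three sums occurs at least twice. Up to sign, this is the familiar condition for tree metrics and for valuated matroids of rank two [4].

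The closest earlier classification is that of Hirai and Pap [8]. They considered edge-disjoint paths with rewards depending only on the two endpoints, and showed that truncated tree metrics are exactly the tractable rewards, unless P = NP. Complete multipartite graphs, a $\{0,\infty\}$-valued form of (1), play a similar role for forbidden transitions [13, 17]. In Problem 1, the cost may depend on the entire path.

### 1.3 Results

**Theorem 1.** *Let $c$ be a polynomial-time computable cost function on a finite alphabet. If $c$ is bounded below and satisfies (1), then Problem 1 is solvable in deterministic polynomial time. Otherwise it is NP-hard, even when $\ell=0$.*

The positive part comes from a min-max theorem. A *perfect packing* is a family of vertex-disjoint $A$-paths covering all terminals. A *dart* is a pair of an inner vertex and an incident edge. A *frame* $B$ assigns to each dart $d$ two nonempty words $a_d,b_d$ with $\langle a_d,b_d\rangle<\infty$. Section 2.3 constructs from $B$ a weighted graph of size polynomial in $|V|+|E|$. The minimum weight of a perfect matching in this graph is denoted by $h(B,\ell)$.

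**Theorem 2.** *Let $c$ be nonnegative, satisfy (1), and be finite on some word with at least two letters. If $G$ has a perfect packing of finite cost, then the minimum cost of a perfect packing equals the maximum of $h(B,\ell)$ over all frames $B$.*

The resulting algorithm is uniform in $c$, and the alphabet may be infinite.

**Theorem 3.** *Let $c$ be a nonnegative cost function satisfying (1), given by an evaluation oracle. Let $C$ be a given upper bound on its finite values on words of length at most $16|E|+6$ in the letters of $G$ and their reversals. Then Problem 1 can be solved deterministically in time polynomial in the input size and $\log(C+2)$.*

The algorithm combines Edmonds' matching algorithm [5] with the ellipsoid method, and we make no claim of practical efficiency. Optimizing a matching bound over local coordinates is in the spirit of the formula in [3] and of Murota's combinatorial relaxation [15]. Keeping two representatives of many walks is akin to the propagation in [11]. Our use of the ellipsoid method follows the round-or-cut scheme [1].

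## 2 Proofs

### 2.1 Consequences of the Four-Point Condition

Assume (1) in this subsection. A *weighted word* is a formal sum $w+\alpha$ with $w\in\Sigma^+$ and $\alpha\in\mathbb R$. Put $(w+\alpha)z:=wz+\alpha$ and $\langle w+\alpha,w'+\alpha'\rangle:=\langle w,w'\rangle+\alpha+\alpha'$. Then (1) holds for weighted words.

For sets of weighted words, let $\langle X,Y\rangle:=\inf_{x\in X,\,y\in Y}\langle x,y\rangle$. Applying (1) to minimizers gives, for nonempty finite sets,

$$\langle U,W\rangle+\langle X,X\rangle\ \ge\ \langle U,X\rangle+\langle W,X\rangle.\tag{2}$$

We write $X\equiv Y$ if $\langle X,y\rangle=\langle Y,y\rangle$ for every $y\in\Sigma^+$. Equivalent sets are interchangeable in all pairings. Equivalence is preserved by taking unions, adding a constant, and appending a word. A *basis* of $X$ is a subset $\{x_1,x_2\}$, possibly with $x_1=x_2$, such that $\langle x_1,x_2\rangle=\langle X,X\rangle<\infty$.

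**Claim 4.** *A set is equivalent to each of its bases.*

*Proof.* For $x\in X$ and any $y$, (1) gives $\langle x,y\rangle+\langle x_1,x_2\rangle\ge\langle X,X\rangle+\min_i\langle x_i,y\rangle$. ∎

**Claim 5.** *If some word of length at least two has finite cost, then so does a word of length two or three.*

*Proof.* Suppose that a shortest such word $w$ has length $r\ge4$. Write $w=u_1\bar u_2=u_3\bar u_4$ with $|u_1|=1$ and $|u_3|=2$. By (1), $u_1\bar u_3$ or $u_1\bar u_4$ has finite cost. Their lengths are $3$ and $r-1$, a contradiction. ∎

**Claim 6.** *Suppose that $c\ge0$, that $\langle a_1,a_2\rangle$ and $\langle b_1,b_2\rangle$ are finite, and that*
$$m:=\langle a_1z,b_1\rangle+\langle a_2z,b_2\rangle<\langle a_1z,b_2\rangle+\langle a_2z,b_1\rangle.$$
*Then $\delta:=m-\langle a_1,a_2\rangle-\langle b_1,b_2\rangle$ is nonnegative.*

*Proof.* By (1), $\langle a_1z,a_2z\rangle+\langle b_1,b_2\rangle=m$, that is, $\langle a_1z,a_2z\rangle=\langle a_1,a_2\rangle+\delta$. Again by (1),
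$$\langle a_iz,a_iz\rangle+\langle b_1,b_2\rangle\ge\langle a_iz,b_1\rangle+\langle a_iz,b_2\rangle\qquad(i=1,2).$$
Adding these gives $\langle a_1z,a_1z\rangle+\langle a_2z,a_2z\rangle>2\langle a_1z,a_2z\rangle$. Hence the hypothesis also holds with $(a_1z,a_2z,a_2,a_1,\bar z)$ in place of $(a_1,a_2,b_1,b_2,z)$, and $\delta$ is unchanged. Repeating this $n$ times produces two words with pairing $\langle a_1,a_2\rangle+n\delta$. Since $c\ge0$, we get $\delta\ge0$. ∎

### 2.2 Proof of Theorem 1

Adding a constant to $c$ affects neither (1) nor the optimal families. For polynomial-time computable $c$, a bound $C$ of polynomial bit length is available. Thus the positive part follows from Theorem 3, which is proved in Section 2.6. For hardness there are two cases.

**Case 1: (1) fails** for $u_1,\dots,u_4$. We reduce from 3SAT, adapting the standard reduction to three-dimensional matching [6]. Terminals have types $1,\dots,4$. To *join* a terminal of type $i$ to a vertex means to add a new path that reads $u_i$ from the terminal to that vertex.

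For each variable with $r$ occurrences, arrange $2r$ terminals cyclically, with types alternating between 1 and 2. In each of the $2r$ gaps, place a *center* and join the two neighboring terminals to it. Call these centers positive and negative alternately. Give each occurrence of the variable its own center of the same sign. For each clause, take one terminal of type 3 and one of type 4, and join both to the centers of its literals. Let $k=|A|/2$.

Every $A$-path passes through exactly one center and connects terminals of different types. Let $n_i$ be the number of terminals of type $i$, and let $n_{ij}$ be the number of paths of type $\{i,j\}$ in a perfect packing. From $n_1=n_2$ and $n_3=n_4$ we obtain $n_{13}=n_{24}$ and $n_{14}=n_{23}$. Since (1) fails, the cost is at most $n_1\langle u_1,u_2\rangle+n_3\langle u_3,u_4\rangle$ if and only if all paths have type $\{1,2\}$ or $\{3,4\}$.

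In such a packing, the paths of type $\{1,2\}$ occupy exactly the positive centers or exactly the negative centers of each variable. Each clause then needs a free center. So such a packing exists if and only if the formula is satisfiable.

**Case 2: (1) holds and $c$ is unbounded below.** Let $W_t$ be the set of nonempty words of length at most $t$, and put $\kappa_t:=\langle W_t,W_t\rangle$. This is the least cost of a word of length between $2$ and $2t$. It is finite for $t\ge2$ by Claim 5. Since $W_{t+1}=\Sigma\cup\bigcup_{x\in\Sigma}W_tx$, Claim 4 lets us compute $\kappa_t$ in time polynomial in $t$, keeping only a basis at each step.

If $\kappa_{t+1}=\kappa_t$ for some $t\ge 2$, then $W_{t+1}\equiv W_t$. By induction, all later sets would be equivalent to $W_t$, and $c$ would be bounded below. Hence $\kappa_2>\kappa_3>\cdots$.

Take an instance of Hamiltonian $s$–$t$ path on $n\ge3$ vertices. Subdivide each edge once, and connect a new vertex $t'$ to $t$ both by an edge and by a path of two edges. Replace every edge by parallel edges carrying all letters. Set $A=\{s,t'\}$ and $k=1$.

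If a Hamiltonian path exists, then every word of length $2n-1$ or $2n$ is read by an $A$-path, and the optimum is $\kappa_n$. Otherwise all $A$-paths have between $3$ and $2n-2$ edges, and the optimum is at least $\kappa_{n-1}>\kappa_n$. ∎

### 2.3 Construction of Auxiliary Graph

In Sections 2.3–2.5 we assume the hypotheses of Theorem 2, and OPT denotes the minimum cost of a perfect packing. We allow $\ell$ to be rational and nonnegative. We also allow an edge between two terminals to carry a nonempty word.

By Claim 5, fix a set $\Omega=\{a_0,b_0\}$ of words of length at most two with $\langle a_0,b_0\rangle<\infty$. Restrict $\Sigma$ to the finitely many letters in $G$ and $\Omega$ and their reversals.

Each dart has two *sides*, a vertex side and an edge side. Let $S$ be the set of sides, and let $\sigma^*$ be the side opposite to $\sigma$. A *link* $(p,z,q)$ has ends $p,q\in S\cup A$ and a word $z$, and is identified with $(q,\bar z,p)$. The set $L$ of links consists of the following.

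- Each edge $e=uv$ gives a link $(p,\psi(e),q)$. Here $p=u$ if $u$ is a terminal, and otherwise $p$ is the edge side of $(u,e)$. The end $q$ is defined likewise from $v$.
- Any two distinct darts at the same vertex give a link between their vertex sides, with the empty word.

A *factor* is an edge set $F$ with degree 1 at each terminal and degree 0 or 2 at each inner vertex. It is a perfect packing together with disjoint cycles. A dart is *used* by $F$ if its edge is in $F$. Let $L(F)$ consist of the links of the edges of $F$ and the links between two used darts at a vertex. Each side of a used dart is an end of exactly one link in $L(F)$.

Fix a frame $B$, and put $\beta_d:=\langle a_d,b_d\rangle$. We regard $a_d$ and $b_d$ as distinct copies even if they are equal as words. An *assignment* for $F$ chooses $x_\sigma\in\{a_d,b_d\}$ for both sides $\sigma$ of every used dart $d$. It is *balanced* at $d$ if the two choices differ. For a terminal $p$, let $x_p$ be the empty word. Define

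$$\operatorname{val}(F,x):=\sum_{(p,z,q)\in L(F)}c(x_pz\bar x_q)-\sum_{d\text{ used}}\beta_d,\qquad h(B,\ell):=\min\{\operatorname{val}(F,x)+\ell(F)\},\tag{3}$$

where the minimum is over all factors and all assignments balanced at every used dart.

By (1), for nonempty words $u,v$,
$$c(u\bar v)\ge\min\{c(u\bar a_d)+c(b_d\bar v),\ c(u\bar b_d)+c(a_d\bar v)\}-\beta_d.$$
Cutting the paths of a perfect packing at one dart after another therefore gives

$$h(B,\ell)\le\mathrm{OPT}.\tag{4}$$

We now express (3) as a matching problem. Edges of infinite weight are omitted throughout. Each side $\sigma$ of a dart $d$ receives two vertices $(\sigma,a_d)$ and $(\sigma,b_d)$, called *ports*. A *gadget* is a weighted graph containing some ports. Its *value* at a set $Y$ of ports is the minimum weight of a perfect matching after deleting $Y$.

**Claim 7.** *The following gadgets can be constructed in polynomial time.*

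(a) *For an inner vertex, a gadget on the ports of its vertex sides. Its value is $0$ at $\emptyset$, is $\langle x,y\rangle$ at any two ports with words $x,y$, and is $\infty$ elsewhere.*

(b) *For an edge $e$ with two darts $d,d'$ and link $(p,z,q)$, a gadget on the ports of $p$ and $q$. Its value is $0$ at $\emptyset$, is $\langle xz,y\rangle+\ell(e)$ at $\{(p,x),(q,y)\}$, is at least $\beta_d+\beta_{d'}$ at all four ports, and is $\infty$ elsewhere.*

*Proof.* (a) Put $\eta(x):=\langle x,\Omega\rangle-\langle\Omega,\Omega\rangle/2$. By (2), $\langle x,y\rangle\ge\eta(x)+\eta(y)$. A port with $\eta(x)=\infty$ is just attached to a new pendant vertex by an edge of weight 0.

On the other ports, $\rho(x,y):=\langle x,y\rangle-\eta(x)-\eta(y)$ is nonnegative. Applying (1) with a fourth word from $\Omega$ gives $\rho(x,y)\ge\min\{\rho(x,w),\rho(y,w)\}$. Thus the thresholds of $\rho$ define nested partitions of these ports. They form a rooted tree whose leaves are the ports, with weights in $[0,\infty]$ on the other nodes, such that $\rho(x,y)$ is the total weight of the common ancestors of two distinct ports $x,y$.

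A *channel* consists of an entry and an exit joined by an edge of weight 0. Give a leaf $x$ one channel of price $\eta(x)$, whose entry is the port. Give every other node two channels, priced at 0 and at the weight of the node. Join the exit of each non-root channel to both entries of its parent, by edges whose weight is the price of that channel. Join the two exits of the root by an edge with the weight of the root.

After deleting $Y$, a perfect matching corresponds to channel-disjoint paths from the ports in $Y$ to the root, and there must be zero or two such paths. Two paths use both channels at every common ancestor. Their least weight is therefore $\eta(x)+\eta(y)+\rho(x,y)=\langle x,y\rangle$.

(b) Attach to each port a new vertex, its *stub*, by an edge of weight 0. Consider the $2\times2$ matrix $m(x,y):=\langle xz,y\rangle+\ell(e)$.

If its diagonal and antidiagonal sums differ, join the stubs of $p$ to those of $q$ with weights $m$. The value at all four ports is the smaller sum, and Claim 6 gives the bound.

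If the sums are equal, then $m(x,y)=r(x)+r'(y)$ for some $r,r'$. This also holds when both sums are infinite, because then a whole row or column is infinite. Add an edge $oo'$ of weight 0. Join the stubs of $p$ to $o$ with weights $r$, and those of $q$ to $o'$ with weights $r'$. The value at all four ports is $\infty$. ∎

The auxiliary graph contains these gadgets and the terminals. For an edge $e$ with link $(p,z,q)$, where $p\in A$ and $q\in S$, give each port $(q,y)$ a stub and join the stub to $p$ with weight $c(z\bar y)+\ell(e)$. An edge between terminals is kept, with weight $c(\psi(e))+\ell(e)$.

Finally, connect the two sides $\sigma,\sigma^*$ of each dart $d$ in one of two ways.

- A *closed* dart has the edges $(\sigma,a_d)(\sigma^*,b_d)$ and $(\sigma,b_d)(\sigma^*,a_d)$, each of weight $-\beta_d$.
- An *open* dart has numbers $\alpha_d(a_d),\alpha_d(b_d)$ with sum $-\beta_d$, and a new edge $oo'$ of weight 0. The ports of $\sigma$ are joined to $o$, and those of $\sigma^*$ to $o'$, with weights $\alpha_d$.

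At an open dart we permit unbalanced assignments, and replace the term $-\beta_d$ in (3) by $\alpha_d(x_\sigma)+\alpha_d(x_{\sigma^*})$. This does not change the value of a balanced assignment.

**Claim 8.** *The minimum weight of a perfect matching equals the minimum of $\operatorname{val}(F,x)+\ell(F)$ over factors and assignments balanced at all used closed darts. In particular, it is $h(B,\ell)$ when all darts are closed.*

*Proof.* By Claim 7, the equality holds if we consider only matchings that never use both edges of a closed dart. Suppose that a perfect matching uses both edges of $d=(v,e)$. Then $e$ has a second dart $d'=(v',e)$, and all four ports of its gadget are matched outside it. So $d'$ is also closed and doubly used, and no further port at $v$ or $v'$ is matched outside its gadget.

The gadgets of $v,e,v'$ and the two darts contribute at least
$$\beta_d+(\beta_d+\beta_{d'})+\beta_{d'}-2\beta_d-2\beta_{d'}=0.$$
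We can instead match the three gadgets internally, with weight 0. ∎

**Claim 9.** *All darts can be opened, with rational $\alpha_d$, so that the minimum remains $h:=h(B,\ell)$.*

*Proof.* We open the darts one at a time. Delete the two edges of a closed dart $d$. Call the ports of its vertex side $1,2$ and those of its edge side $3,4$, where $1$ and $3$ carry $a_d$. Let $\mu(Y)$ be the minimum weight of a perfect matching after also deleting $Y\subseteq\{1,2,3,4\}$. Restoring the deleted edges shows that
$$\mu(\emptyset)\ge h,\qquad \mu(14),\ \mu(23)\ge h+\beta_d,\qquad\mu(1234)\ge h+2\beta_d.$$

We also have $\mu(12),\mu(34)\ge\mu(\emptyset)+\beta_d$. Indeed, in a matching for $\mu(12)$, the vertex gadget is matched to nothing outside and has weight at least $\beta_d$. In a matching for $\mu(34)$, the other dart $d'$ of the edge is doubly used. The edge gadget, $d'$, and the vertex gadget at $d'$ then contribute at least $(\beta_d+\beta_{d'})-2\beta_{d'}+\beta_{d'}=\beta_d$. In either case, we may restore the two ports and rematch these gadgets internally with weight 0.

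If $\mu(13)$ and $\mu(24)$ are finite, the symmetric difference of two optimal matchings contains an alternating path from port 1 to port 2, 3, or 4. Switching both matchings along it gives
$$\mu(13)+\mu(24)\ge\min\{\mu(23)+\mu(14),\ \mu(\emptyset)+\mu(1234),\ \mu(34)+\mu(12)\}\ge2h+2\beta_d.$$
Hence, whether or not they are finite, there is a rational $\alpha$ with
$$\frac{h-\mu(13)}2\le\alpha\le\frac{\mu(24)-h}2-\beta_d.$$
Choose the one closest to 0, and open $d$ with $\alpha_d(a_d)=\alpha$. The new minimum is the least of
$$\mu(\emptyset),\quad \mu(14)-\beta_d,\quad \mu(23)-\beta_d,\quad \mu(13)+2\alpha,\quad \mu(24)-2\beta_d-2\alpha.$$
All five are at least $h$, and Claim 8 shows that the minimum is at most $h$. ∎

### 2.4 Linear Lower Bounds

We cannot average frames. We therefore introduce a convex set that gives the same lower bounds as frames do.

Let $\tau$ have a coordinate $\tau(\lambda)$ for each link $\lambda$ and one more coordinate $\tau_0$. Put $D:=|L|+1$ and $\tau(F):=\sum_{\lambda\in L(F)}\tau(\lambda)$. For each side $\sigma$, define increasing sets of weighted words by

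$$\Lambda^0_\sigma:=\Omega-\tau_0,\qquad\Lambda^{t+1}_{\sigma^*}:=(\Omega-\tau_0)\cup\bigcup_{\lambda=(p,z,\sigma)\in L}\bigl(\Lambda^t_pz-\tau(\lambda)\bigr).\tag{5}$$

For a terminal $p$, the set $\Lambda_p^t$ consists of the empty word with weight 0. Let $\Lambda_\sigma:=\bigcup_t\Lambda_\sigma^t$. We call $\tau$ *valid* if $\langle\Lambda_\sigma,\Lambda_{\sigma^*}\rangle\ge0$ for every side $\sigma$, and $\tau(\lambda)\le c(z)$ for every link $\lambda=(p,z,q)$ between terminals.

To spell this out, call a sequence of links a *walk* if each link starts at the side opposite to the one where its predecessor ends. Every inequality in the definition has the form

$$\text{(sum of $\tau$ along a possibly empty walk)}+j\tau_0\le c(w).\tag{6}$$

Here $j\in\{0,1,2\}$ counts the ends of the walk that are not terminals, and $w$ is the word of the walk, extended at these ends using $\Omega$. Thus the set $\mathcal V\subseteq\mathbb R^D$ of valid vectors is closed and convex. It contains $0$, and decreasing coordinates preserves validity.

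**Claim 10.** *For every frame $B$ and rational $\ell\ge0$, there is a rational $\tau\in\mathcal V$ with $\tau(F)+\ell(F)\ge h(B,\ell)$ for all factors $F$.*

*Proof.* Open all darts by Claim 9. For either side $\sigma$ of $d$, let $X_\sigma:=\{a_d+\alpha_d(a_d),\,b_d+\alpha_d(b_d)\}$. For a terminal $p$, let $X_p$ consist of the empty word, extending the notation $\langle u,v\rangle=c(u\bar v)$ to this case. Put
$$\tau(p,z,q):=\langle X_pz,X_q\rangle,\qquad\tau_0:=\min_\sigma\langle\Omega,X_\sigma\rangle,$$
and replace infinite entries by a sufficiently large integer. The inequalities for factors follow from Claims 8 and 9.

The two members of $X_\sigma$ have pairing 0. Hence (1) gives $\langle u,w\rangle\ge\langle u,X_\sigma\rangle+\langle w,X_\sigma\rangle$ for all weighted words $u,w$. We deduce by induction in (5) that $\langle x,X_\sigma\rangle\ge0$ for all $x\in\Lambda_\sigma$. This is immediate for members of $\Omega-\tau_0$ and for those coming directly from a terminal. For a link $\lambda=(p,z,\sigma)$ with $p\in S$ and $x\in\Lambda^t_p$, we have
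$$\langle xz,X_\sigma\rangle=\langle x,X_\sigma\bar z\rangle\ge\langle x,X_p\rangle+\langle X_pz,X_\sigma\rangle\ge\tau(\lambda).$$
Since $X_\sigma=X_{\sigma^*}$, this completes the induction, and $\langle\Lambda_\sigma,\Lambda_{\sigma^*}\rangle\ge0$ follows. The condition for links between terminals holds by definition. ∎

Although $\mathcal V$ involves arbitrarily long walks, membership can be decided with short words. Put $N:=2|S|$.

**Claim 11.** *If $\tau$ is rational and valid, then $\Lambda^N_\sigma\equiv\Lambda_\sigma$ for every side $\sigma$. Validity of a rational vector can be tested in polynomial time, evaluating $c$ only on edge labels and on words of length at most $2N+6$.*

*Proof.* Let $\tau$ be valid. Then $\langle x,\Omega\rangle\ge\tau_0$ for all $x\in\Lambda_\sigma$, so (2) bounds $\langle\Lambda_\sigma,\Lambda_\sigma\rangle$ from below. It is finite because $\Omega-\tau_0\subseteq\Lambda_\sigma$, and it is attained because $\tau$ is rational and $c$ is integral. Thus $\Lambda_\sigma$ has a basis, and every $\langle\Lambda_\sigma,y\rangle$ is attained. Define the increasing sets
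$$T^t_\sigma:=\{y\in\Sigma^+\mid\langle\Lambda^t_\sigma,y\rangle=\langle\Lambda_\sigma,y\rangle<\infty\}.$$

First, if $T^{t+1}_\sigma=T^t_\sigma$ for all $\sigma$, then none of these sets grows later. To see this, let $y\in T^{t+2}_{\sigma^*}\setminus T^1_{\sigma^*}$. Its minimum is attained by some $xz-\tau(\lambda)$, where $\lambda=(p,z,\sigma)$, $p\in S$, and $x\in\Lambda^{t+1}_p$. By minimality, $y\bar z\in T_p^{t+1}=T_p^t$. Hence $y\in T^{t+1}_{\sigma^*}$.

Second, each $T^t_\sigma$ grows at most twice. Suppose that $y\in T^t_\sigma$ and $y'\in T_\sigma^{t+1}\setminus T^t_\sigma$, with minimizers $x\in\Lambda_\sigma^t$ and $x'\in\Lambda_\sigma^{t+1}$. Then $\langle x,y\rangle+\langle x',y'\rangle<\langle x,y'\rangle+\langle x',y\rangle$. By (1), and by (2) for a basis of $\Lambda_\sigma$,
$$\langle x,x'\rangle+\langle y,y'\rangle=\langle\Lambda_\sigma,y\rangle+\langle\Lambda_\sigma,y'\rangle\le\langle\Lambda_\sigma,\Lambda_\sigma\rangle+\langle y,y'\rangle.$$
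All terms are finite, so $\{x,x'\}$ is a basis of $\Lambda_\sigma$. Thus, once a nonempty $T_\sigma^t$ grows, it never grows again.

It follows that all these sets are constant for $t\ge N$, which gives $\Lambda_\sigma^N\equiv\Lambda_\sigma$.

To test an arbitrary rational $\tau$, run (5) for $N+1$ rounds, keeping only a basis of each set. The words in round $t$ have length at most $t+2$. If some self-pairing decreases in the last round, then $\tau$ is invalid. Otherwise $\Lambda^{N+1}_\sigma\equiv\Lambda^N_\sigma$ for all $\sigma$ by Claim 4, and so $\Lambda_\sigma\equiv\Lambda^N_\sigma$ by induction. Validity is then checked on the bases. ∎

Call a frame *short* if its words have length at most $N+2$. The next claim is a converse of Claim 10.

**Claim 12.** *From a rational $\tau\in\mathcal V$, one can compute in polynomial time a short frame such that $\operatorname{val}(F,x)\ge\tau(F)$ for every factor $F$ and balanced assignment $x$.*

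*Proof.* By Claim 11, we may represent each $\Lambda_\sigma$ by a basis of $\Lambda_\sigma^N$, without changing any pairing. Put
$$\kappa_\sigma:=\langle\Lambda_\sigma,\Lambda_\sigma\rangle,\quad\gamma_\sigma:=\langle\Lambda_\sigma,\Lambda_{\sigma^*}\rangle,\quad\delta_\sigma:=\frac{\kappa_\sigma+\kappa_{\sigma^*}}2-\gamma_\sigma,\quad g_\sigma:=\frac{\kappa_{\sigma^*}-\kappa_\sigma}4.$$
Validity gives $\gamma_\sigma\ge0$. By (2), $\gamma_\sigma$ is finite and $\delta_\sigma\ge0$.

The sets $Y_\sigma:=\Lambda_\sigma-\kappa_\sigma/2$ satisfy $\langle Y_\sigma,Y_\sigma\rangle=0$ and $\langle Y_\sigma,Y_{\sigma^*}\rangle=-\delta_\sigma$. Define
$$X_\sigma=X_{\sigma^*}:=(Y_\sigma\cup Y_{\sigma^*})+\delta_\sigma/2.$$
One may picture $Y_\sigma$ and $Y_{\sigma^*}$ as two points of a tree, with midpoint $X_\sigma$. For a terminal $p$, let $X_p$ consist of the empty word, and let $g_p:=0$. We show that every link $\lambda=(p,z,q)$ satisfies

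$$\langle X_pz,X_q\rangle\ge\tau(\lambda)+g_p+g_q.\tag{7}$$

Suppose that $p,q\in S$. For $p'\in\{p,p^*\}$ and $q'\in\{q,q^*\}$, put $m(p',q'):=\langle Y_{p'}z,Y_{q'}\rangle$. By (5), $\langle\Lambda_pz,\Lambda_{q^*}\rangle\ge\tau(\lambda)+\kappa_{q^*}$. This and the same inequality for the reversed link give
$$m(p,q^*)\ge\tau(\lambda)+\frac{\kappa_{q^*}-\kappa_p}2,\qquad m(p^*,q)\ge\tau(\lambda)+\frac{\kappa_{p^*}-\kappa_q}2.$$
By (2), replacing the first argument of $m$ by its opposite decreases $m$ by at most $\delta_p$. For the second argument, the decrease is at most $\delta_q$. Now $p'$ differs from exactly one of $p,p^*$, and $q'$ from exactly one of $q,q^*$. Therefore
$$2m(p',q')+\delta_p+\delta_q\ge m(p,q^*)+m(p^*,q)\ge2(\tau(\lambda)+g_p+g_q),$$
which is (7).

Suppose that $p\in A$ and $q\in S$. By (5), $\langle z,\Lambda_q\rangle\ge\tau(\lambda)+\gamma_q$ and $\langle z,\Lambda_{q^*}\rangle\ge\tau(\lambda)+\kappa_{q^*}$. Substituting gives
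$$\langle z,X_q\rangle\ge\tau(\lambda)+g_q+\min\{\gamma_q/2,\ \delta_q+\gamma_q/2\},$$
and (7) follows. If $p,q\in A$, then (7) is part of validity.

For each dart $d$ with side $\sigma$, choose two members of $X_\sigma$ with pairing 0, one from each part of the union. Let $a_d,b_d$ be their words. Their weights sum to $-\beta_d$, and $g_\sigma+g_{\sigma^*}=0$. Summing (7) over $L(F)$ proves the claim. ∎

### 2.5 Proof of Theorem 2

Let $E=\{e_1,\dots,e_m\}$, and put $\tilde\ell(e_i):=\ell(e_i)+2^{-i}$. There are finitely many short frames. Choose one, $B$, maximizing $\tilde h:=h(B,\tilde\ell)$. Since $c$ and $\ell$ are integral, a unique factor $F^*$ attains $\tilde h$ in (3), and every other factor has value at least $\tilde h+2^{-m}$.

Let $\varepsilon:=2^{-m}/m$. Obtain $\ell'\ge0$ from $\tilde\ell$ by adding $\varepsilon$ on $F^*$ and subtracting $\varepsilon$ elsewhere. Then
$$\ell'(F)=\tilde\ell(F)+\varepsilon|F^*|-\varepsilon|F\triangle F^*|,$$
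so $h(B,\ell')=\tilde h+\varepsilon|F^*|$. Claim 10, applied to $\ell'$, gives a rational $\tau\in\mathcal V$ with

$$\tau(F)+\tilde\ell(F)\ge\tilde h+\varepsilon|F\triangle F^*|\quad\text{for all factors }F.\tag{8}$$

Let $\mathcal P$ be the perfect packing formed by the paths of $F^*$. Suppose that its cost with respect to $\tilde\ell$ exceeds $\tilde h$. Fix a positive integer $M>\tilde h$, and define a vector $\tau'$ as follows. On one link of each $P\in\mathcal P$, put $\min\{c(\psi(P)),M\}$. On the other links of $L(F^*)$, put 0. On all remaining coordinates, including $\tau'_0$, put $-2M$. Then $\tau'(F^*)+\tilde\ell(F^*)>\tilde h$.

We check that $\tau'$ satisfies (6). A maximal run of links of $L(F^*)$ in a walk follows one component of $F^*$ without turning back, so it contributes at most $M$. If the left side of (6) has $r\ge1$ terms equal to $-2M$, then there are at most $r+1$ runs, and the left side is nonpositive. If it has no such term, then the walk is a path of $\mathcal P$, and (6) holds by definition. Hence $\tau'\in\mathcal V$.

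For a small rational $\theta>0$, the vector $\tau'':=(1-\theta)\tau+\theta\tau'$ is valid. By (8), it satisfies $\tau''(F)+\tilde\ell(F)>\tilde h$ for every factor $F$, including $F^*$. Claim 12 now gives a short frame $B'$ with $h(B',\tilde\ell)>\tilde h$, a contradiction.

Thus $\mathrm{OPT}\le\tilde h<h(B,\ell)+1$. By integrality and (4), $h(B,\ell)=\mathrm{OPT}$. In particular, the maximum is attained by a short frame. ∎

### 2.6 Proof of Theorem 3

**Reduction to perfect packings.** We may assume that $|A|\ge2k$. Restrict $\Sigma$ to the letters of $G$ and their reversals, and search for $\Omega$ by trying all words of length two or three. If the search fails, then Claim 5 shows that only single edges can be paths of finite cost, and the problem is weighted matching.

Otherwise we use the device of [18, Section 2.1]. Add $|A|-2k$ new terminals, each joined to every original terminal by an edge with word $a_0\bar b_0$ and length 0. To ensure feasibility, also join every two original terminals by an edge with this word and length $kC+\ell(E)+1$. An optimal perfect packing avoids these long edges exactly when the original instance is feasible, and it then contains an optimal solution.

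No darts have been added, so $N\le8|E|$ for the original edge set $E$. All words evaluated below therefore have length at most $16|E|+6$.

Let $e_1,\dots,e_m$ be the edges of the new graph. Replace $c$ and $C$ by $2^mc$ and $2^mC$, and replace $\ell(e_i)$ by $2^m\ell(e_i)+2^{i-1}$. The last $m$ bits of OPT now give the edge set of an optimal packing. By binary search, it suffices to decide whether $\mathrm{OPT}\ge K$ for a given integer $K$.

**A bounded certificate.** Apply Claim 10 to an optimal short frame. We obtain $\tau^*\in\mathcal V$ with $\tau^*(F)+\ell(F)\ge\mathrm{OPT}$ for all factors $F$.

The edge weights of the auxiliary graph initially have absolute value $O(C+\max_e\ell(e))$. In Claim 9, the finite values of $\mu$ and $h$ are sums of polynomially many edge weights. Each opening therefore multiplies the largest absolute weight by at most a polynomial factor. If $R_0$ bounds the absolute values of the resulting finite entries in Claim 10, the infinite entries can be replaced by $\mathrm{OPT}+DR_0$. Consequently, we can compute in advance a number $R$ of polynomial bit length such that $\tau^*$ may be taken in $[-R,R]^D$.

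**The decision procedure.** We use two results from Grötschel, Lovász, and Schrijver [7].

(i) Let a convex body be given by a membership oracle, a ball inside it, and a ball containing it. For rational $y$ and $\delta>0$, one can in oracle-polynomial time either assert that $y$ is within distance $\delta$ of the body, or find a vector $g$ with $\|g\|_\infty=1$ such that $g\cdot\tau\le g\cdot y+\delta$ whenever the $\delta$-ball around $\tau$ lies in the body [7, Theorems 4.3.2 and 4.4.4].

(ii) Let a closed convex set lie in a given ball. Suppose that each query $(y,\delta)$ is answered by a vector $g$ with $\|g\|_\infty=1$ and $g\cdot\tau\le g\cdot y+\delta$ throughout the set. Then the ellipsoid method encloses the set in an ellipsoid of any prescribed positive volume in oracle-polynomial time [7, Theorem 3.2.1].

The body $\mathcal K:=\mathcal V\cap[-R-2,R+2]^D$ contains $[-2,0]^D$ and has a membership test by Claim 11, so (i) applies. Put $\zeta:=1/(4D)$ and
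$$\mathcal Q:=\{\tau\mid\text{the $\zeta$-ball around $\tau$ lies in }\mathcal K,\ \ \tau(F)+\ell(F)\ge K-\tfrac12\text{ for all factors }F\}.$$
If $\mathrm{OPT}\ge K$, then $\mathcal Q$ contains the cube $\tau^*-[\zeta,2\zeta]^D$, which has volume $\zeta^D$.

Run (ii) on $\mathcal Q$. For a query $(y,\delta)$, we may assume that $\delta\le\zeta$, and we call (i). If it returns $g$, this answers the query.

Otherwise $\tau:=y-\delta\mathbf 1$ is valid. Compute a frame $B$ from $\tau$ by Claim 12. Compute $h(B,\ell)$ and an optimal factor $F$ by Claim 8 and Edmonds' algorithm. If $h(B,\ell)\ge K$, stop, since $\mathrm{OPT}\ge K$ by (4). If not, then
$$y(F)+\ell(F)\le h(B,\ell)+D\delta\le K-\tfrac34.$$
The negative of the incidence vector of $L(F)$ then answers the query.

If the procedure does not stop, it encloses $\mathcal Q$ in an ellipsoid of volume less than $\zeta^D$ in polynomial time. In that case, $\mathrm{OPT}<K$. ∎

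## 3 Applications

We use two observations. First, adding a sum of reversal-invariant letter weights to $c$ does not affect (1). Second, (1) follows from the stronger inequality

$$\langle u,w\rangle\ge\min\{\langle u,v\rangle,\langle v,w\rangle\}\qquad(u,v,w\in\Sigma^+).\tag{9}$$

Indeed, let $\theta$ be the least of the six pairings among four words, which we may assume finite. By (9), having pairing greater than $\theta$ partitions the four words into at least two classes. If some class is a singleton, apply (9) to the other three words. Otherwise two of the three sums equal $2\theta$.

### 3.1 Arbitrary Groups (Including Non-zero A-paths)

Let $\Sigma$ be a symmetric generating set of a group $\Gamma$, with $\bar x=x^{-1}$. Let $f\colon\Gamma\to\mathbb Z_{\ge0}\cup\{\infty\}$ satisfy $f(g^{-1})=f(g)$, and let $c(w)$ be the value of $f$ at the product of $w$. Then (1) holds if and only if

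$$f(gg')\ge\min\{f(g),f(g')\}\qquad(g,g'\in\Gamma),\tag{10}$$

that is, every nonempty set $\{g\mid f(g)\ge\theta\}$ is a subgroup.

Sufficiency follows from (9). For necessity, assume that $f$ is not identically $\infty$. Apply (1) to words $u_1,u_2,u_3$ with products $g,(g')^{-1},1$ and a word $u_4$ with $\langle u_3,u_4\rangle=\min f$.

Taking $f=\infty$ on a subgroup $H$ and $f=0$ elsewhere, Theorem 3 gives the following.

**Corollary 13.** *Let $\Gamma$ be any group and $H$ a subgroup, with oracles for the group operations and for membership in $H$. For nonnegative integer lengths, shortest $k$ vertex-disjoint $A$-paths with labels outside $H$ can be found in deterministic polynomial time.*

The case $H=\{1\}$ is the problem left open in [18]. Conversely, if $\Sigma$ is finite and $c$ is polynomial-time computable, then forbidding any nonempty symmetric set of labels other than a subgroup makes the problem NP-hard.

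### 3.2 Matrices over Valuation Rings

Let $\nu$ be a valuation on a field, with values in $\mathbb Z\cup\{\infty\}$. Assign to each letter $x$ a $2\times2$ matrix $M_x$ whose entries have nonnegative valuation, with $M_{\bar x}=\operatorname{adj}M_x$. Let $M_w$ be the product along $w$, and let $c(w)$ be the valuation of its upper right entry.

Then $\langle u,v\rangle$ is the valuation of the determinant formed by the first rows of $M_u$ and $M_v$. The three-term Plücker relation gives (1), so Theorem 3 applies whenever $c$ can be evaluated.

With the trivial valuation and nonsingular matrices, this is the setting of [18, Theorem 2], up to transposition. Thus the $\mathrm{PGL}(2,\mathbb F)$ hypothesis there is one way to guarantee (1). Singular matrices and $p$-adic costs are covered as well.

### 3.3 Groups Acting on Trees

Let the letters be automorphisms of a tree with distance $\operatorname{dist}$ and base vertex $o$, with $\bar x=x^{-1}$. Put
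$$c(x_1\cdots x_r):=\sum_{i=1}^r\operatorname{dist}(o,x_io)-\operatorname{dist}(o,x_1\cdots x_ro)\ \ge0.$$
Up to letter weights, $\langle u,v\rangle=-\operatorname{dist}(u^{-1}o,v^{-1}o)$. Hence (1) is the four-point property of the tree, and Theorem 3 applies.

For a free group acting on its Cayley tree, $c$ counts the letters that cancel. For the unit translations of a line, $c$ is twice the least number of arcs that must be reversed to make the path directed.

### 3.4 Non-additive Lengths

Let the letters be nonnegative integer tolls, with $\bar x=x$.

Suppose that each path pays all its tolls except the $r$ largest. For $r=1$, the pairing is $\min\{-\max u,-\max v\}$ up to letter weights. This satisfies (9), so the problem is solvable in polynomial time. For every fixed $r\ge2$, the words $1^{\lceil r/2\rceil},1^{\lfloor r/2\rfloor},1^r,0$ violate (1). The problem is then NP-hard, even with tolls in $\{0,1\}$.

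Similarly, charging each path its smallest toll satisfies (9) and is tractable. Charging its largest toll is NP-hard, as the words $0,0,1,1$ violate (1).
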